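# Bandwidth sharing under Poisson traffic: with slightly more capacity, proportional fairness is within a constant factor of minimum mean delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which bandwidth sharing objective keeps the mean transfer time small. Documents arrive as Poisson processes, have independent sizes with arbitrary distributions of finite mean, and are sent as fluid flows whose rates adapt instantly. We prove that proportional fairness, given $1+\varepsilon$ times the capacity with $0<\varepsilon\le1$, has a mean transfer time at most $O(\varepsilon^{-3})$ times that of the best schedule for the original network. That schedule may know all sizes and all future arrivals. The implied constant is independent of topology, loads and size distributions. Some extra capacity is necessary. We then consider any concave, differentiable, strictly increasing utility $U$. A guarantee with constant factors in both capacity and delay holds exactly when $\lambda U'(\lambda)$ is bounded away from zero and infinity. It therefore fails for minimum potential delay and for maximum throughput, and we show that it also fails for max-min fairness.

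## 1 Introduction

A user who downloads a document cares about how long the transfer takes. Sharing objectives, on the other hand, are defined in terms of the instantaneous rates of a fixed set of flows. Massoulié and Roberts [13] compare four of them: maximum throughput, max-min fairness, Kelly's proportional fairness [10], and their own criterion of minimum potential delay, which minimizes the sum of the reciprocal rates. They conclude that under random traffic the real aim is a small mean transfer time, and they offer the new criterion as a surrogate for that aim. This leaves a basic question. Does this criterion, or any other, stay close to the minimum mean transfer time in every network?

We answer the question for Poisson traffic. Let $T^*$ be the smallest mean transfer time achievable in a given network by a scheduler with full knowledge of the future. We prove that proportional fairness, with all capacities multiplied by $s>1$, has a mean transfer time of at most

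$$\frac{2000\,s^2}{(s-1)^3}\;T^* .$$

This holds for every topology, all loads and all size distributions of finite mean. No constant bound is possible for $s=1$. For each of the other three objectives, minimum potential delay included, the ratio to $T^*$ is unbounded over networks for every fixed $s$.

Earlier stochastic analyses give guarantees of a different kind. The $\alpha$-fair allocations of [14] are stable under the natural load condition when sizes are exponential [3], so stability does not distinguish among them. Explicit delay bounds, which add one term for each link, are known for balanced fairness [6]. Similar bounds are known for proportional fairness in the heavy traffic limit of a fixed network [19]. These bounds do not compare the allocation with the optimum. Such comparisons have been made for particular small networks [17], where optimal policies are already hard to determine.

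The closest results come from competitive analysis, where comparison with a slower optimal scheduler was introduced by Kalyanasundaram and Pruhs [9]. For adversarial arrivals of $n$ jobs under general packing constraints, Im, Kulkarni and Munagala [7] show that proportional fairness with $O(\log n)$ times the capacity is within a factor $O(\log n)$ of optimal. A constant ratio is now known with a capacity factor above 2 for certain structured classes of constraints [8], and with a factor logarithmic in a sparsity parameter for general constraints [15]. In the general adversarial model, no constant capacity factor gives a constant ratio to any deterministic scheduler that does not know the sizes [7]. We show that this obstruction disappears under Poisson traffic, where any factor above 1 suffices for all packing constraints.

The difficulty is that neither system can be solved. Proportional fairness has no explicit stationary law in general, and the optimal schedule is unknown. We relate both to one partition function, which depends only on capacities and loads. Several ingredients are borrowed. Bounding the optimum by attaching values to jobs is the dual fitting method of [1, 7]. Here the values are generated by a reversible process, in the spirit of the random search of [13]. Comparing a partition function with an expected maximum has a Gaussian precedent in [18], and entropy-like functionals for proportional fairness appear in [12].

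We assume throughout that flows are fluid and that rates adjust instantly. Our guarantee concerns the average over all transfers, not the average on each route. The numerical constant has not been optimized.

Section 2 describes the model. Section 3 bounds the partition function in terms of the performance of an arbitrary schedule. Section 4 deduces the guarantee for proportional fairness and a version for fixed windows. Section 5 determines which other objectives admit such a guarantee, and Section 6 concludes.

## 2 Bandwidth sharing with random traffic

### 2.1 Network model

A network has a finite set $\mathcal L$ of links, with capacities $C_l>0$, and a finite set $\mathcal R$ of routes, each a nonempty set of links. The vector of total rates on the routes must lie in

$$\mathcal C=\Big\{\Lambda\in\mathbb R_+^{\mathcal R}:\ \sum_{r\ni l}\Lambda_r\le C_l,\ \ l\in\mathcal L\Big\}.\tag{1}$$

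Our upper bounds hold more generally. It is enough that $\mathcal C\subset\mathbb R_+^{\mathcal R}$ is compact and convex, contains a vector with positive coordinates, and is closed under decreasing coordinates. This covers the wired and wireless models of [4]. All our counterexamples are of the form (1).

Given finitely many flows on routes $r_i$, we call nonnegative rates $(y_i)$ *$s$-feasible* if the route totals $(\sum_{i:r_i=r}y_i)_r$ lie in $s\mathcal C$. When $s=1$ we call them *feasible*.

Flows arrive on route $r$ as a Poisson process of rate $\nu_r>0$. Their sizes have a distribution $F_r$ on $(0,\infty)$ with finite mean. Arrival processes and sizes are all independent. We write

$$\rho_r=\nu_r\int\sigma F_r(d\sigma),\qquad \nu=\sum_r\nu_r .$$

The network is empty at time 0. Flow $i$ has route $r_i$, arrival time $t_i$ and size $\sigma_i$, and it leaves when the integral of its rate reaches $\sigma_i$.

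Let $N(t)$ be the number of flows in progress. For a horizon $H$, let $D_i$ be the time that flow $i$ spends in the network during $[0,H]$. Set

$$\bar N(H)=\frac1H\,E\int_0^HN(t)\,dt=\frac1H\,E\sum_{t_i\le H}D_i,\qquad \bar N=\limsup_{H\to\infty}\bar N(H).$$

We measure the mean transfer time by $\bar N/\nu$, in accordance with Little's law. Ratios of mean transfer times are thus ratios of mean numbers of flows.

A *schedule* is any measurable choice of feasible rates over time. It may depend on all arrival times and sizes, past and future, and on independent randomization. Our benchmark is

$$N^*=\inf_{\text{schedules}}\ \liminf_{H\to\infty}\bar N(H),$$

so that $T^*=N^*/\nu$.

### 2.2 Sharing objectives

A *utility* is a concave differentiable function $U$ on $(0,\infty)$ with $U'>0$. We set $U(0)=U(0+)$, which may be $-\infty$. The *$U$-fair allocation with capacity factor $s$* maximizes $\sum_iU(\lambda_i)$ over the $s$-feasible rates of the flows in progress. Ties are broken by a fixed rule depending only on the number of flows on each route.

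The choice $U'(\lambda)=\lambda^{-\alpha}$ gives the $\alpha$-fair allocation [14]. This is maximum throughput for $\alpha=0$, proportional fairness for $\alpha=1$ and minimum potential delay for $\alpha=2$. The max-min fair allocation is the one in which no rate can be raised without lowering another that is no larger [2].

### 2.3 An example

The following *grouped network* is used in Section 5. Its routes are divided into groups of $M$ routes each. For every choice of one route from each group there is a link of capacity $C$, crossed by exactly the chosen routes. If $\theta_k$ is the largest total rate of a route in group $k$, the constraints reduce to

$$\sum_k\theta_k\le C.\tag{2}$$

A heuristic calculation, not used in any proof, suggests what to expect. For large $M$ each flow is alone on its route, so all flows of group $k$ can be served at rate $\theta_k$. If the group has total load $a_k$, it holds about $N_k=a_k/\theta_k$ flows. The sum of the $N_k$ is smallest when $\theta_k\propto a_k^{1/2}$.

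The $\alpha$-fair allocation sets $\theta_k\propto N_k^{1/\alpha}$, and so settles at $\theta_k\propto a_k^{1/(1+\alpha)}$. The right exponent is obtained for $\alpha=1$. Slow flows already accumulate in proportion to their delay, and the potential delay criterion counts that delay a second time.

## 3 A lower bound for arbitrary schedules

### 3.1 Bids and their partition function

A *bid* is a pair $(r,w)\in\mathcal R\times(0,\infty)$, read as an offer to pay $w$ per unit of data carried on route $r$. For a finite collection of bids $S=\{(r_j,w_j)\}$, let

$$h(S)=\max\Big\{\sum_jw_jy_j:\ (y_j)\text{ feasible}\Big\}$$

be the largest rate at which the network can earn revenue, with $h(\emptyset)=0$. The function $h$ does not decrease when a bid is added or raised. It is subadditive under unions and homogeneous of degree one in the $w_j$.

Let $\mu$ be the measure on bids that equals $\rho_r\,dw$ on route $r$. Define

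$$c_n=\int e^{-h(S)}\,\mu^n(dS),\qquad G(z)=\sum_{n\ge0}c_n\frac{z^n}{n!},\qquad g(z)=\log G(z),$$

with $c_0=1$. Each $c_n$ is finite, since $h(S)$ is at least a positive constant times the highest bid. The function $G$ depends on the traffic only through the loads.

Homogeneity gives

$$\int e^{-uh(S)}\,\mu^n(dS)=u^{-n}c_n,\qquad u>0.\tag{3}$$

Subadditivity gives $c_{n+m}\ge c_nc_m$. By the binomial formula $G(z+z')\ge G(z)G(z')$, that is,

$$g(z+z')\ge g(z)+g(z'),\qquad z,z'\ge0.\tag{4}$$

### 3.2 A reversible bidding process

We let the arriving flows place bids in such a way that the bids in force have a known stationary law. A schedule with short transfer times collects most of what the flows offer, while its revenue rate cannot exceed $h$. This leads to the following bound.

**Theorem 1.** *Suppose that $N^*<\infty$. Then $G(z)$ is finite for $0<z<1$, and*

$$z\,g'(z)\le\frac{N^*}{1-z+z\log z},\tag{5}$$

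$$g(z)\le\frac{36\,z}{1-z}\,N^*.\tag{6}$$

**Proof:** Fix a schedule, with rates $y_i(t)$, for which $\liminf_H\bar N(H)$ is finite.

*Step 1: finiteness.* For $w\in\mathbb R_+^{\mathcal R}$ and $b>0$, counting completed and uncompleted flows separately gives

$$\sum_{t_i\le H}w_{r_i}\min(\sigma_i,b)\le H\max_{\Lambda\in\mathcal C}w\cdot\Lambda+b\,N(H)\max_rw_r .$$

There is a sequence $H\to\infty$ along which $EN(H)$ is bounded. Take expectations, divide by $H$, pass to the limit along this sequence, and then let $b\to\infty$. We obtain $\rho\cdot w\le\max_{\Lambda\in\mathcal C}w\cdot\Lambda$.

Hence $h(S)\ge\sum_r\rho_rw_r(S)$, where $w_r(S)$ is the highest bid on route $r$, or zero if there is none. It follows that

$$G(z)\le\prod_r\sum_{n\ge0}\frac{(z\rho_r)^n}{n!}\int_{\mathbb R_+^n}e^{-\rho_r\max_jw_j}\,dw=(1-z)^{-|\mathcal R|}.$$

*Step 2: a law on collections of bids.* Fix $z\in(0,1)$. Let $\pi$ be the probability law defined by

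$$E_\pi f=\frac1{G(z)}\sum_{n\ge0}\frac{z^n}{n!}\int f(S)\,e^{-h(S)}\mu^n(dS).$$

Put $m=E_\pi|S|=zg'(z)$ and

$$p(S,r,w)=\exp\big\{h(S)-h(S\cup\{(r,w)\})\big\}.$$

This function takes values in $(0,1]$ and is nonincreasing in $w$. We have

$$E_\pi h=m,\qquad z\sum_r\rho_r\,E_\pi\int_0^\infty p(S,r,w)\,dw=m.\tag{7}$$

For the first identity, differentiate (3) at $u=1$ to get $\int he^{-h}d\mu^n=nc_n$. In the second, the left side equals $G(z)^{-1}\sum_nz^{n+1}c_{n+1}/n!$, which is $m$.

*Step 3: the bidding process.* Set

$$\ell=\log(1/z),\qquad \kappa=z\ell .$$

Fix $\delta\in(0,1)$ and allow only bids with $w\in I=[\delta,1/\delta]$. Each bid now also carries a size $\sigma$, which has no effect on $h$ or $p$. The collection $S_t$ of bids in force evolves as follows from state $S$.

(a) When a flow of size $\sigma$ arrives on route $r$, it places the bid $(r,w,\sigma)$ with probability

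$$\frac{p(S,r,w)-p(S,r,w/z)}{\ell\,w}\,dw,\qquad w\in I.$$

With the remaining probability it places no bid.

(b) Dummy bids $(r,w,\sigma)$, attached to no flow, are created at rate

$$\nu_rF_r(d\sigma)\,\frac{p(S,r,w/z)}{\ell\,w}\,dw,\qquad w\in I.$$

(c) A bid $(r,w,\sigma)$ is withdrawn after a time equal to $\kappa\sigma w$ multiplied by a fresh exponential variable of mean one, regardless of when its flow completes.

All auxiliary random variables are independent of the traffic and of the schedule. Rule (a) is legitimate because its density is nonnegative and, writing $p(w)$ for $p(S,r,w)$,

$$\int_I\frac{p(w)-p(w/z)}{w}\,dw=\int_\delta^{\delta/z}\frac{p(w)}w\,dw-\int_{1/\delta}^{1/(\delta z)}\frac{p(w)}w\,dw\le\ell .$$

The schedule plays no part in these rules. Since arrivals are Poisson, $S_t$ is a spatial birth and death process. Its birth rate is $\nu_rF_r(d\sigma)\,p(S,r,w)\,dw/(\ell w)$, and each bid dies at rate $1/(\kappa\sigma w)$. The total birth rate is bounded, so there is no explosion. The ratio of birth rate to death rate is

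$$z\,p(S,r,w)\,\nu_r\sigma F_r(d\sigma)\,dw .$$

Let $\pi_\delta$ be the law defined like $\pi$, with $\mu$ replaced by the measure $\nu_r\sigma F_r(d\sigma)\,dw$ restricted to $w\in I$. The ratio just computed is the detailed balance condition for $\pi_\delta$. A nonexplosive jump process in detailed balance with a probability law has that law as a stationary distribution; see [16] for spatial birth and death processes. We start $S_t$ from $\pi_\delta$. When sizes are ignored, $\pi_\delta$ is $\pi$ conditioned on all bids lying in $I$.

*Step 4: the revenue of the schedule.* Let $w_i$ be the bid of flow $i$, with $w_i=0$ if it places none. By the definition of $h$,

$$\sum_iw_i\,y_i(t)\,\mathbf 1\{\text{the bid of }i\text{ is in force at }t\}\le h(S_t).$$

Condition on $w_i>0$, on the whole traffic and on the schedule. The bid of $i$ is then in force at time $t\ge t_i$ with probability $\exp\{-(t-t_i)/(\kappa\sigma_iw_i)\}$. Consequently

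$$E\sum_{t_i\le H}J_i\le H\,E_{\pi_\delta}h,\qquad J_i=\int_{t_i}^Hw_i\,y_i(t)\,e^{-(t-t_i)/(\kappa\sigma_iw_i)}\,dt,$$

where $J_i=0$ if $w_i=0$. We claim that

$$J_i\ge\min\Big(\sigma_iw_i,\frac{H-t_i}\kappa\Big)-\frac{D_i}\kappa .$$

If $w_i=0$, or if flow $i$ is unfinished at time $H$ so that $D_i=H-t_i$, the right side is at most zero. Otherwise

$$J_i\ge\sigma_iw_i\,e^{-D_i/(\kappa\sigma_iw_i)}\ge\sigma_iw_i-D_i/\kappa .$$

This proves the claim. Summing over flows gives

$$\frac1H\,E\sum_{t_i\le H}\min\Big(\sigma_iw_i,\frac{H-t_i}\kappa\Big)\le E_{\pi_\delta}h+\frac{\bar N(H)}\kappa.\tag{8}$$

Poisson arrivals see the stationary law $\pi_\delta$. The left side of (8) is therefore $H^{-1}\int_0^HV_\delta(u)\,du$, where

$$V_\delta(u)=\sum_r\nu_r\,E_{\pi_\delta}\int F_r(d\sigma)\int_I\min\Big(\sigma w,\frac u\kappa\Big)\frac{p(S,r,w)-p(S,r,w/z)}{\ell\,w}\,dw .$$

This function increases with $u$. Letting $H\to\infty$ in (8) and using monotone convergence, we find

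$$\frac1\ell\sum_r\rho_r\,E_{\pi_\delta}\int_I\big[p(S,r,w)-p(S,r,w/z)\big]dw\le E_{\pi_\delta}h+\frac1\kappa\liminf_H\bar N(H).$$

Only the last term depends on the schedule, so we may replace $\liminf_H\bar N(H)$ by $N^*$.

Now let $\delta\to0$. The event that all bids lie in $I$ increases to an event of $\pi$-probability one, and the integrands are nonnegative. The inequality therefore holds with $\pi$ and $(0,\infty)$ in place of $\pi_\delta$ and $I$. Since $\int_0^\infty p(w/z)\,dw=z\int_0^\infty p(w)\,dw$, the identities (7) turn it into

$$\frac{(1-z)\,m}{\kappa}\le m+\frac{N^*}\kappa .$$

As $1-z-\kappa=1-z+z\log z>0$, this is (5).

*Step 5: integration.* The function $1-v+v\log v$ and its derivative vanish at $v=1$, and its second derivative is at least 1 on $(0,1]$. It is therefore at least $(1-v)^2/2$. By (4) we have $g(z)\ge2g(z/2)$, so (5) gives

$$g(z)\le2\big(g(z)-g(z/2)\big)\le\frac{8N^*}z\int_{z/2}^z\frac{dv}{(1-v)^2}=\frac{4N^*}{(1-z)(1-z/2)}\le\frac{8N^*}{1-z}.$$

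This implies (6) for $z\ge1/3$. For $z<1/3$, choose an integer $k$ such that $x=kz\in[1/3,2/3]$. By (4) again,

$$g(z)\le\frac{g(x)}k\le\frac{8N^*z}{x(1-x)}\le36N^*z.\qquad\square$$

**Remark 1.** The left side of (5) is itself the mean number of flows under an allocation. For $n$ flows, let $\Phi=\int_{\mathbb R_+^n}e^{-h}\,dw$, with one bid per flow, and let $\Phi_{-i}$ be the same integral without flow $i$. Integrating in $w_i$ shows that $\Phi_{-i}=\int(\partial h/\partial w_i)\,e^{-h}\,dw$. The gradient of $h$ is almost everywhere a feasible vector, so the rates $s\Phi_{-i}/\Phi$ are $s$-feasible. They are balanced in the sense of [5], and the resulting product form law has mean $zg'(z)$ with $z=1/s$. For $s>1$ this mean is at most $sN^*/(s-1-\log s)$, which is below $6.6N^*$ for $s=2$.

## 4 Nearly optimal sharing

We now use Theorem 1 to control allocations whose stationary law is unknown.

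### 4.1 A property of past arrivals

From now on, let $w_i(t)=(t-t_i)/\sigma_i$ be the age of flow $i$ divided by its size. Let $\Pi_t$ be the collection of bids $(r_i,w_i(t))$ of all flows with $t_i<t$, whether or not they have left. For $\beta>1$ define

$$X_\beta(t)=\max_{S\subset\Pi_t}\big(|S|-\beta h(S)\big)\ge0.\tag{9}$$

This variable depends only on the traffic. Because the maximum is over all subsets, it covers any set of flows that an allocation might leave unfinished.

**Lemma 1.** *For all $t>0$ and $\beta>1$,*

$$EX_\beta(t)\le\frac{72\,\beta}{(\beta-1)^2}\,N^*.$$

**Proof:** We may assume that $N^*<\infty$. The collection $\Pi_t$ is a Poisson process. Its intensity on route $r$ has density

$$\nu_r\int\sigma\,\mathbf 1\{\sigma w<t\}\,F_r(d\sigma)\le\rho_r .$$

The factorial moment measures of a Poisson process are the powers of its intensity [11, Chapter 4]. Hence, for $f\ge0$,

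$$E\sum_{S\subset\Pi_t,\ |S|=n}f(S)\le\frac1{n!}\int f\,d\mu^n.\tag{10}$$

Put $\gamma=(\beta-1)/\beta$ and $\eta=e^\gamma-1$, and let $S^*$ attain the maximum in (9). Expand $(1+\eta)^{|S^*|}$ as a sum over the subsets of $S^*$. By monotonicity of $h$,

$$e^{\gamma X_\beta(t)}=(1+\eta)^{|S^*|}e^{-\gamma\beta h(S^*)}\le\sum_{S\subset\Pi_t}\eta^{|S|}e^{-\gamma\beta h(S)}.$$

By (10) and (3), the right side has expectation at most $G(\eta/(\gamma\beta))$. Comparing power series gives $\eta/\gamma\le1/(1-\gamma/2)$, and so $\eta/(\gamma\beta)\le2/(\beta+1)$. Jensen's inequality and (6) now yield

$$\gamma\,EX_\beta(t)\le g\Big(\frac2{\beta+1}\Big)\le\frac{72N^*}{\beta-1}.\qquad\square$$

### 4.2 A sufficient condition

For $s>1$ write

$$K(s)=\frac{2000\,s^2}{(s-1)^3}.$$

The constants $d_r$ in the next theorem are zero for proportional fairness. In Section 4.4 they account for round trip times.

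**Theorem 2.** *Let $s>1$ and $d_r\ge0$. Under the traffic of Section 2.1, suppose that the flows in progress receive positive rates $\lambda_i(t)$ such that, at all times,*

$$\sum_iy_i\Big(\frac1{\lambda_i(t)}-d_{r_i}\Big)^+\le\frac{N(t)}s\qquad\text{for every feasible }(y_i).\tag{11}$$

*Then, for every $H>0$,*

$$\bar N(H)\le K(s)\,N^*+\frac{12s}{s-1}\sum_r\rho_rd_r .$$

**Proof:** Assume that $N^*<\infty$. Write $q_i=(1/\lambda_i-d_{r_i})^+$, and consider the sum over flows in progress

$$\Psi(t)=\sum_i\log^+\frac{q_i(t)}{w_i(t)}.$$

We bound it from above at each time, and from below along the life of each flow.

Fix a time $t$ that is not an arrival time. For $0<v<1$, let $S_v\subset\Pi_t$ consist of the flows in progress with $w_i<vq_i$. By (11) we have $h(S_v)\le vN(t)/s$. Hence, for every $\beta>1$,

$$|S_v|\le\frac{\beta vN(t)}s+X_\beta(t).$$

Take $\beta=\beta(v)=1+b/\sqrt v$, where $b=(s-1)/3$. Then

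$$\Psi(t)=\int_0^1|S_v|\,\frac{dv}v\le\frac{1+2b}s\,N(t)+\int_0^1X_{\beta(v)}(t)\,\frac{dv}v .$$

Lemma 1 gives $EX_{\beta(v)}(t)\le72N^*(v/b^2+\sqrt v/b)$. Therefore

$$E\Psi(t)\le\frac{1+2b}s\,EN(t)+\frac{72(1+2b)}{b^2}\,N^*.\tag{12}$$

Now fix a flow that arrives before $H$, and drop its index. Write $\lambda(a)$ for its rate at age $a$, so that $w=a/\sigma$ and $\int_0^D\lambda(a)\,da\le\sigma$. Jensen's inequality gives $\int_0^D\log\lambda(a)\,da\le D\log(\sigma/D)$. Also $\int_0^D\log a\,da=D\log D-D$. Together these show that

$$\int_0^D\log\frac1{\lambda w}\,da=\int_0^D\log\frac\sigma{a\lambda(a)}\,da\ge D.\tag{13}$$

At every age,

$$\log\frac1{\lambda w}\le\log^+\frac qw+2d\lambda+\log^+\frac{2d}w .$$

Indeed, if $d\lambda\le1/2$, the left side equals $\log(q/w)-\log(1-d\lambda)$, and $-\log(1-d\lambda)\le2d\lambda$. If $d\lambda>1/2$, it is less than $\log(2d/w)$.

Each of the last two terms has integral at most $2d\sigma$ over the life of the flow. So (13) gives

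$$D\le\int_0^D\log^+\frac qw\,da+4d\sigma .$$

Sum over the flows that arrive before $H$, take expectations and apply (12):

$$\bar N(H)\le\frac{1+2b}s\,\bar N(H)+\frac{72(1+2b)}{b^2}\,N^*+4\sum_r\rho_rd_r .$$

Here $\bar N(H)\le\nu H$ is finite, and $1-(1+2b)/s=(s-1)/(3s)$. It follows that

$$\bar N(H)\le\frac{648\,s(2s+1)}{(s-1)^3}\,N^*+\frac{12s}{s-1}\sum_r\rho_rd_r .$$

The first coefficient is at most $K(s)$. □

### 4.3 Proportional fairness

Our main result now follows.

**Theorem 3.** *Consider any capacity set and any Poisson traffic with sizes of finite mean, as in Section 2.1. The proportionally fair allocation with capacity factor $s>1$ satisfies*

$$\bar N(H)\le\frac{2000\,s^2}{(s-1)^3}\,N^*\qquad\text{for every }H>0.$$

*The bound remains true if $N^*$ is computed for any other arrival rates and size distributions with the same loads $\rho_r$.*

**Proof:** The proportionally fair rates are positive. If $(y_i)$ is feasible then $(sy_i)$ is $s$-feasible, so the first order optimality condition gives

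$$\sum_i\frac{sy_i-\lambda_i}{\lambda_i}\le0 .$$

This is (11) with $d_r=0$, and Theorem 2 applies. For the last assertion, note that $N^*$ enters the proofs of Lemma 1 and Theorem 2 only through (6), and that $g$ depends on the traffic only through the loads. □

**Remark 2.** By a change of time scale, multiplying capacities by $s$ has the same effect on $\bar N$ as dividing arrival rates by $s$. The theorem thus also compares proportional fairness at slightly reduced traffic with the optimum in the same network. At the other extreme, $K(s)\to0$ as $s\to\infty$. There is therefore an absolute capacity factor with which proportional fairness does at least as well as every schedule, in every network.

**Remark 3.** The last assertion shows that the optimum itself is approximately insensitive. Changing the size distributions at fixed loads, while multiplying capacities by $s$, increases the minimum mean number of flows by a factor of at most $K(s)$.

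**Remark 4.** The extra capacity cannot be removed. Take one link of unit capacity and $k$ routes, where route $j$ has load $\rho_j=2^{-j}$ and constant size $\sigma_j=4^j$. Let $R_j=\rho_1+\dots+\rho_j=1-2^{-j}$. With preemptive priority to smaller sizes, the standard M/G/1 formula [2] shows that the mean number of flows on route $j$ is

$$\frac{\rho_j}{\sigma_j}\left[\frac{\sigma_j}{1-R_{j-1}}+\frac{\sum_{i\le j}\rho_i\sigma_i}{2(1-R_{j-1})(1-R_j)}\right]\le\frac12+\frac12 .$$

Hence $N^*\le k$. Proportional fairness is processor sharing here, with $\bar N=R_k/(s-R_k)$. For $s=1$ the ratio is at least $(2^k-1)/k$, which is unbounded. For $s=1+\varepsilon$, choosing $2^{-k}$ close to $\varepsilon$ shows that any valid constant is at least of order $1/(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$.

### 4.4 Fixed end to end windows

Suppose that links serve their queues in FIFO order, every flow uses the same window $B$, and route $r$ has round trip time $T_r$ excluding queueing. By Theorem 1 of [13], the rates in the static regime maximize

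$$\sum_i\big(B\log\lambda_i-T_{r_i}\lambda_i\big)\tag{14}$$

under the capacity constraints. We assume that this regime is restored instantly after each arrival and departure.

**Theorem 4.** *Under the traffic of Section 2.1, suppose that the rates maximize (14) over the $s$-feasible vectors at all times, where $s>1$. Then, for every $H>0$,*

$$\bar N(H)\le K(s)\,N^*+\frac{12s}{s-1}\sum_r\frac{\rho_rT_r}B .$$

**Proof:** Put $d_r=T_r/B$ and $q_i=1/\lambda_i-d_{r_i}$. Each $q_i$ is nonnegative, since otherwise lowering $\lambda_i$ would increase (14). For feasible $(y_i)$, the first order condition gives

$$s\sum_iq_iy_i\le\sum_iq_i\lambda_i\le N(t).$$

This is (11). □

**Remark 5.** The sum $\sum_r\rho_rT_r/B$ is the mean number of flows that these windows would produce with infinite link capacities. Both terms in the bound are therefore constant multiples of unavoidable costs.

## 5 Other sharing objectives

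For a utility $U$ write $\omega(\lambda)=\lambda U'(\lambda)$. This function is constant for proportional fairness. We show that large variations in $\omega$ lead to large delays in some network.

### 5.1 Networks with large delay

**Theorem 5.** *Let $U$ be a utility, let $s\ge1$ and $x_1,x_2>0$, and put $W=\omega(x_1)/\omega(x_2)$. There are a network of the form (1) and a Poisson traffic with exponential sizes such that $0<N^*<\infty$ and the $U$-fair allocation with capacity factor $s$ satisfies*

$$\bar N\ge\frac{\sqrt W}{144\,s}\,N^*.$$

*For max-min fairness the same statement holds with any $W>0$.*

**Proof:** For max-min fairness take $x_1=x_2=1$. Choose an integer $m_2$ so large that

$$C=m_2x_2\sqrt W/3$$

is at least $x_1$. Let $m_1=\lfloor2C/x_1\rfloor+1$, so that $2C/x_1<m_1\le3C/x_1$.

Next choose an integer $n_2$ and set $n_1=n_2x_1/(x_2W)$. In the case of a utility this gives

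$$n_1U'(x_1)=n_2U'(x_2).\tag{15}$$

Since $3/e>1$, we can take $n_2$ so large that a Poisson variable $Y$ of mean $3n_1/e$ satisfies

$$m_1\,P(Y\le n_1)\le\frac{x_2}{4C}.\tag{16}$$

We use the grouped network of Section 2.3, with $m_1$ groups of type 1 and $m_2$ groups of type 2. Links have capacity $C/s$, so the fair allocation is subject to (2). Sizes are exponential with mean one. Each group of type $j$ has total arrival rate $3x_jn_j$, divided equally among its $M$ routes. Only $M$ remains to be chosen, and the total arrival rate $\nu$ does not depend on it.

*The benchmark.* Reserve rate $C/(2sm_j)$ for every route in a group of type $j$. This is feasible. Each route becomes an M/M/1 queue. For large $M$ its utilization is at most $1/2$, and its mean population is then at most twice its utilization. Hence

$$N^*\le\frac{12s}C\big(m_1^2x_1n_1+m_2^2x_2n_2\big).$$

Our choices give $m_1^2x_1n_1\le9C^2n_2/(x_2W)=m_2^2x_2n_2$. Therefore

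$$N^*\le\frac{72\,s\,m_2n_2}{\sqrt W}.$$

Also $N^*>0$, because rates are bounded.

It remains to show that the fair allocation has $\bar N\ge m_2n_2/2$ for large $M$. Suppose instead that $\bar N<m_2n_2/2$ for arbitrarily large $M$, and consider only such $M$.

Whenever flows are present some link is saturated, so departures occur at total rate at least $C$. The numbers of flows on the routes therefore form an irreducible Markov chain. It is positive recurrent because $\bar N$ is finite. We work in its stationary regime, where $EN<m_2n_2/2$.

*Flows rarely share a route.* Say that there is a *collision* when some route holds at least two flows. Fix an integer $A\ge1$, and start from a state with $1\le N\le A$. The time until the next arrival or the end of the busy period, whichever comes first, has mean at most $A/C$. The busy period ends first with probability at least $(1+\nu/C)^{-A}$. From any state, the expected time spent in $\{N\le A\}$ during the rest of the busy period is therefore at most

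$$\tau_A=\frac AC\Big(1+\frac\nu C\Big)^A .$$

Arrivals on an occupied route occur at mean rate at most $\nu\,EN/M$. Every collision is preceded in its busy period by such an arrival. Thus

$$P(\text{collision})\le\frac{EN}A+\frac{\tau_A\,\nu\,EN}M .$$

Choosing first $A$ and then $M$ large makes this at most $x_2/(4C)$.

*Some group of type 1 is crowded and slow.* Fix a time $t$. By (2),

$$\sum_{j\text{ of type }1}\Big(\frac{\theta_j(t)}{x_1}+\int_{t-1/x_1}^t\theta_j(u)\,du\Big)\le\frac{2C}{x_1}<m_1 .$$

Some group $j$ of type 1 therefore contributes less than one to this sum. In that group $\theta_j(t)<x_1$, and every flow of size at least one that arrived during $[t-1/x_1,t]$ is still present.

In each group of type 1, the number of such arrivals is Poisson with mean $3n_1/e$. Let $\Gamma$ be the event that all $m_1$ of these numbers exceed $n_1$ and that there is no collision at time $t$. By (16) and the collision bound,

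$$P(\Gamma^c)\le\frac{x_2}{2C}.$$

Write $N_k$ for the number of flows in group $k$ at time $t$. On $\Gamma$, the group $j$ above has $N_j>n_1$ and $\theta_j<x_1$.

*Groups of type 2 fill up.* On $\Gamma$, every flow in a group $k$ has rate exactly $\theta_k$, since a smaller rate could be raised without affecting any other flow. We claim that on $\Gamma$ each group $k$ of type 2 with $1\le N_k\le n_2$ has $\theta_k\le x_2$.

For max-min fairness all nonempty groups have the same rate, so $\theta_k=\theta_j<1$. For a utility, $\theta_k>x_2$ and (15) would imply

$$N_jU'(\theta_j)>n_1U'(x_1)=n_2U'(x_2)\ge N_kU'(\theta_k),$$

where $U'(0)$ means $U'(0+)$. Moving a little capacity from group $k$ to group $j$ would then increase the total utility. This proves the claim.

In the stationary regime, $\min(N_k,n_2)$ jumps up and down at equal mean rates. The departure rate of group $k$ is at most $N_k\theta_k$, and $\theta_k\le C$. Hence, for each group of type 2,

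$$3x_2n_2\,P(N_k<n_2)\le n_2x_2+n_2C\,P(\Gamma^c)\le\tfrac32\,n_2x_2 .$$

So $P(N_k\ge n_2)\ge1/2$. Summing over the groups of type 2 gives $EN\ge m_2n_2/2$, a contradiction. □

### 5.2 The objectives that admit a guarantee

Call a sharing objective *uniformly efficient* if there are constants $s\ge1$ and $K<\infty$ such that, with capacity factor $s$, it satisfies $\bar N\le KN^*$ for every network and every traffic of Section 2.1.

**Theorem 6.** *For a utility $U$ as in Section 2.2, the $U$-fair allocation is uniformly efficient if and only if*

$$0<\inf_{\lambda>0}\lambda U'(\lambda)\le\sup_{\lambda>0}\lambda U'(\lambda)<\infty.\tag{17}$$

*In particular, proportional fairness is the only uniformly efficient $\alpha$-fair allocation. Max-min fairness is not uniformly efficient.*

**Proof:** If (17) fails, the ratio $W$ in Theorem 5 can be made arbitrarily large, so no pair $(s,K)$ works. Theorem 5 rules out max-min fairness in the same way.

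Conversely, suppose that $0<a\le\omega\le b$. Then $U(0)=-\infty$, so the $U$-fair rates are positive. For feasible $(y_i)$, the first order condition gives

$$sa\sum_i\frac{y_i}{\lambda_i}\le s\sum_iy_iU'(\lambda_i)\le\sum_i\lambda_iU'(\lambda_i)\le bN(t).$$

For $s>b/a$, Theorem 2 yields $\bar N\le K(sa/b)N^*$.

Finally, $\omega(\lambda)=\lambda^{1-\alpha}$ satisfies (17) only for $\alpha=1$. □

**Remark 6.** The networks of Theorem 5 have very many links and long routes. They exclude a guarantee that is uniform over topologies. They do not show that max-min fairness or minimum potential delay performs badly in small networks.

## 6 Conclusion

Under Poisson traffic, a simple sharing objective can stand in for the minimization of mean transfer time. Proportional fairness uses no information on loads, sizes or future arrivals. Given any fixed fraction of extra capacity, it is within a constant factor of the best schedule in every network. FIFO queues with equal fixed windows have the same guarantee, up to the cost of the window limit, provided their static regime is reached instantly.

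Among utilities, the property is confined to those whose derivative is within constant factors of that of the logarithm. Minimum potential delay is not one of them, although it was proposed with transfer times in mind.

Two questions remain open. With capacity factor $1+\varepsilon$, the worst ratio for proportional fairness lies between the orders $1/(\varepsilon\log(1/\varepsilon))$ and $\varepsilon^{-3}$, and we have not determined its true order. Our proof also counts all flows equally. It does not settle whether weighted proportional fairness has a guarantee for weighted transfer times that is independent of the weights.
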